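\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem*{Problem}{Problem}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Finite-Time Convergence\\
in Distance-based Formation Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits a theorem of Vu, Trinh and Ahn on a follower that
regulates its distances to $d$ leaders in $\R^d$. The leaders share an
unknown velocity with a known bound, and the desired simplex is
nondegenerate. The theorem gives exact tracking in finite time whenever
the initial error potential is below its smallest undesired critical
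value. We observe that this value is the minimum of the potential on the
hyperplane through the leaders. The theorem then follows from one
differential inequality, valid from the initial time, without an
asymptotic convergence argument or determinant estimates. The proof also
bounds the total settling time.
\end{abstract}

\section{Introduction}

Animals that travel in groups keep their places by reacting to a few
neighbors. Formation control asks the same of teams of vehicles and robots
\cite{anderson}. Its methods are usually classified by what an agent
measures and regulates \cite{oh}. In the distance-based method, an agent
measures relative positions in its own frame and regulates only their
lengths. No common frame is needed, but the error potential is nonconvex,
and a convergence proof has to deal with its undesired critical points.

For gradient control laws, the usual tool is a lower bound on the gradient
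in terms of the distance errors. The authors in
\cite[Theorem~2.1]{dorfler} state exponential convergence of a triangular
formation from a sublevel set of the potential, under the hypothesis that
every formation in that set is infinitesimally rigid. For infinitesimally
rigid targets on general graphs, a gradient bound on a sufficiently small
sublevel set is proved in \cite[Proposition~3.7(c)]{suttner}. Finite-time
control laws were studied in \cite{park,sun}, and tracking of moving leaders
by minimally infinitesimally rigid formations in \cite{hmvu}.

Vu, Trinh and Ahn \cite{vta} combined a finite-time gradient term with a
signum term that rejects the unknown velocity of the leaders. Their main
result \cite[Theorem~2]{vta} concerns a follower whose desired simplex with
the $d$ leaders is nondegenerate. It gives finite-time tracking when the
potential $V$ starts below its smallest undesired critical value
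$\vartheta$. Their proof, the only one we know for this threshold, has two
stages. The first shows that the follower approaches the critical set,
excludes the undesired critical points, and obtains a time at which the
follower enters a small neighborhood of the target. The second derives a
gradient bound in that neighborhood from a determinant estimate, a trace
estimate and the arithmetic--geometric mean inequality. A local bound like
that of \cite{suttner} can shorten the second stage, but it leaves the
first in place.

In this paper, we remove both the first stage and the estimates of the
second. Consider a point that minimizes $V$ on the hyperplane through the
leaders. The gradient there is both normal and parallel to the hyperplane,
so the point is an undesired critical point. Hence the set $\{V<\vartheta\}$
contains no degenerate configuration, and a gradient bound holds from the
initial time. This proves the theorem with the same control law, gains and
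threshold, in every dimension $d\ge2$.

The contribution is this use of the hyperplane minimum
(Lemma~\ref{lem:plane}), which supplies the kind of nondegeneracy that is
assumed in \cite[Theorem~2.1]{dorfler}. The other ingredients are known. The
dissipation inequality and the final velocity calculation follow
\cite{vta}, the use of a compact nondegenerate sublevel set is as in
\cite{dorfler}, and the finite-time integration is standard \cite{bhat}.
Tangency of the gradient is the familiar reason why collinear formations
stay collinear under gradient flows \cite{dorfler}, and the step from a
constrained minimum to a critical point is an elementary case of symmetric
criticality \cite{palais}. All these steps are proved below.

Section II fixes the notation and assumptions. Section III contains the
proof and its consequences. Section IV works out three examples, and
Section V concludes.

\section{Preliminaries}

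\subsection{Notation}
We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_F$ for the Euclidean
norm, the 1-norm and the Frobenius norm, $\sigma_{\min}$ for the smallest
singular value, and $\mathbf 1$ for the vector of ones. For $\alpha>0$, let
$\sgn^\alpha(v)=v/\|v\|^{1-\alpha}$, with $\sgn^\alpha(0)=0$. The function
$\sgn$ acts on each component of a vector.

\subsection{Problem Formulation}
There are $n$ agents with positions $p_1,\dots,p_n\in\R^d$, where $d\ge2$.
Agents $1,\dots,d$ are leaders. Each agent $i>d$ is a single-integrator
follower with neighbor set $\mc N_i=\{i-d,\dots,i-1\}$. It measures the
relative positions of its neighbors along its own fixed orthonormal axes.
The desired distances are $d_{ji}^*=\|p_j^*-p_i^*\|$ for a given
realization $p^*$.

\begin{Assumption}\label{as:target}
For each follower $i$, the points $p_i^*$ and $p_j^*$, $j\in\mc N_i$, are
affinely independent.
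\end{Assumption}

\begin{Assumption}\label{as:leaders}
The leaders start at their desired mutual distances. They have a common
continuous velocity $f$, which may depend on the state and on time, and
$\|f\|\le\gamma$ for a known constant $\gamma$.
\end{Assumption}

Both assumptions are in force throughout Section III, and both belong to the
setting of \cite{vta}. The first is recorded there after Assumption~3 and
is used in the proof of the main theorem. Example 3 below shows that it is
needed.

\begin{Problem}
Show that, under the control law of \cite{vta}, the first follower attains
its desired distances and the velocity $f$ in finite time from every
position with $V<\vartheta$, where $V$ and $\vartheta$ are given by
\eqref{eq:V} and \eqref{eq:theta} below.
\end{Problem}

\section{Main Results}

\subsection{The control law}
Let $i=d+1$. We use a frame that has the axes of agent $i$ and translates
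with the leaders, and we express $f$ along these axes. The leaders then sit
at fixed, affinely independent points $a_1,\dots,a_d$. For a follower
position $x$, define $e\in\R^d$ and $P\in\R^{d\times d}$ by
\[
e_j(x)=\|x-a_j\|^2-d_{ji}^{*2},\qquad P(x)=[a_1-x,\dots,a_d-x],
\]
and put
\begin{equation}\label{eq:V}
V=\tfrac14\|e\|^2,\qquad z=\nabla V=\sum_{j=1}^d e_j\,(x-a_j)=-Pe .
\end{equation}
The sublevel sets of $V$ are compact. With $k>0$ and $\alpha\in(0,1)$, the
control law of \cite{vta} and the resulting motion are
\begin{equation}\label{eq:law}
u=-k\sgn^\alpha(z)-\gamma\sgn(z),\qquad \dot x=u-f .
\end{equation}
A solution is a locally absolutely continuous function that satisfies
\eqref{eq:law} almost everywhere, where $\sgn(0)$ may take any value in
$[-1,1]$. This includes all Filippov solutions. Solutions exist and can be
continued as long as they remain bounded \cite[\S7]{filippov}. The results
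below hold for every solution.

\subsection{Stability analysis}
Since $|z^\top f|\le\gamma\|z\|\le\gamma\|z\|_1$, for almost every $t$ we
have
\begin{equation}\label{eq:diss}
\dot V=z^\top\dot x=-k\|z\|^{1+\alpha}-\gamma\|z\|_1-z^\top f
\le-k\|z\|^{1+\alpha}.
\end{equation}
Thus $x(t)$ exists for all $t\ge0$ and stays in the compact set
\[
\Omega=\{x:V(x)\le V_0\},\qquad V_0=V(x(0)).
\]
Let $\mc S=\{x:z(x)=0\}$ be the critical set and $\mc D=\{x:e(x)=0\}$ the
desired set. In \cite{vta} these sets are written in terms of $P$. The two
descriptions are equivalent, because $\|P(x)-P(x')\|_F=\sqrt d\,\|x-x'\|$.

The following statement is \cite[Theorem~1]{vta}. We include it for
completeness; the proof of the main theorem does not use it.

\begin{Theorem}\label{th:bounded}
Under Assumptions \ref{as:target} and \ref{as:leaders}, along every solution
of \eqref{eq:law} the input $u$ is bounded and
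$\operatorname{dist}(x(t),\mc S)\to0$.
\end{Theorem}

\begin{proof}
As $x$ stays in $\Omega$, both $u$ and $\dot x$ are bounded. So
$\|z(x(t))\|^{1+\alpha}$ is uniformly continuous on $[0,\infty)$, and it is
integrable by \eqref{eq:diss}. A function with these two properties tends
to zero (Barbalat's lemma \cite[Lemma~8.2]{khalil}). Every limit point of
the bounded trajectory therefore lies in $\mc S$.
\end{proof}

The threshold of \cite{vta} is
\begin{equation}\label{eq:theta}
\vartheta=\inf_{\mc S\setminus\mc D}V .
\end{equation}
Let $\mc H$ be the hyperplane through $a_1,\dots,a_d$. The matrix $P(x)$ is
singular exactly when $x,a_1,\dots,a_d$ are affinely dependent, that is,
when $x\in\mc H$. Also $\mc D\cap\mc H=\emptyset$, since a point of $\mc D$
and the leaders form a congruent copy of the nondegenerate desired simplex.

\begin{Lemma}\label{lem:plane}
The infimum in \eqref{eq:theta} is attained, and
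$\vartheta=\min_{\mc H}V>0$.
\end{Lemma}

\begin{proof}
Let $y$ minimize $V$ on $\mc H$. The gradient $z(y)$ is normal to $\mc H$ by
minimality. It is also parallel to $\mc H$, being a linear combination of
the vectors $y-a_j$. Hence $z(y)=0$, and $y\in\mc S\setminus\mc D$. Every
point of $\mc S\setminus\mc D$ has $Pe=0$ with $e\ne0$, and so lies in
$\mc H$. Thus $\vartheta=V(y)>0$.
\end{proof}

We now prove the main theorem of \cite{vta}, together with a bound on the
settling time.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{as:target} and \ref{as:leaders} hold, and let $x$ be a
solution of \eqref{eq:law} with $V_0<\vartheta$. Then
$\mu=\min_{\Omega}\sigma_{\min}(P)$ is positive, and $x(t)$ is a fixed point
of $\mc D$ for all $t\ge T$, where
\begin{equation}\label{eq:T}
T=\frac{\|e(x(0))\|^{1-\alpha}}{2k(1-\alpha)\mu^{1+\alpha}} .
\end{equation}
In other words, after time $T$ the follower holds its desired distances and
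has the velocity of the leaders.
\end{Theorem}

\begin{proof}
By Lemma~\ref{lem:plane}, the compact set $\Omega$ does not meet $\mc H$.
Hence $\mu>0$, and $\|z\|=\|Pe\|\ge\mu\|e\|$ for all $t\ge0$. While
$e\ne0$, the function $\|e\|^{1-\alpha}=(4V)^{(1-\alpha)/2}$ is locally
absolutely continuous, and \eqref{eq:diss} gives
\[
\frac{d}{dt}\|e\|^{1-\alpha}
=\frac{2(1-\alpha)\dot V}{\|e\|^{1+\alpha}}
\le-2k(1-\alpha)\mu^{1+\alpha}
\]
almost everywhere. So $e$ reaches zero by time $T$, and it stays there
because $V$ is nonincreasing. From then on $0=\dot e=-2P^\top\dot x$ almost
everywhere. Since $P$ is invertible on $\Omega$, $x$ is constant.
\end{proof}

The proof of the main theorem is now complete. The rest of this section
treats its extensions. Local stability of the whole formation is indicated
in \cite[Remark~1]{vta}. It requires some care, since the error of a
follower can grow while its neighbors are still settling. The bound
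\eqref{eq:T} controls this growth.

\begin{Corollary}\label{cor:all}
Let Assumptions \ref{as:target} and \ref{as:leaders} hold, and let each
follower apply the control law in \eqref{eq:law} to its own neighbors. Place
$p^*$ so that $p_j^*=p_j(0)$ for $j\le d$. For every $\tau>0$ there is
$\delta>0$ such that $\|p(0)-p^*\|\le\delta$ implies, in the global frame,
\[
p_i(t)=p_i^*+\int_0^tf\,ds\qquad\text{for all $i$ and all $t\ge\tau$.}
\]
\end{Corollary}

\begin{proof}
Put $q_i=p_i-\int_0^tf\,ds$. Only two points have the desired distances
from $p_j^*$, $j\in\mc N_i$: the point $p_i^*$ and its mirror image in the
hyperplane of those neighbors. Choose $r>0$ smaller than the distance
between the two, for every follower. On the ball $\|q-p^*\|\le r$ we have
$\|\dot q\|\le L$ for some constant $L$. We may decrease $\tau$ and take
$\delta$ small so that $\delta+L\tau<r$. Then
$\|q(t)-p^*\|\le\delta+Lt<r$ on $[0,\tau]$.

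We show by induction that $q_j(t)=p_j^*$ for $j\le i$ and $t\ge\tau_i$,
where $\tau_i=\tau_i(\delta)\to0$ as $\delta\to0$. Take $\tau_d=0$. If the
claim holds for $i-1$, then
$\|q_i(\tau_{i-1})-p_i^*\|\le\delta+L\tau_{i-1}\to0$. For small $\delta$,
Theorem~\ref{th:main} therefore applies to agent $i$ from time
$\tau_{i-1}$, with its neighbors as leaders. Since $\mu$ does not decrease
when $V_0$ decreases, \eqref{eq:T} is at most some $T_i(\delta)\to0$. Put
$\tau_i=\tau_{i-1}+T_i$. For small $\delta$ we have $\tau_i\le\tau$, so
$q_i$ comes to rest within distance $r$ of $p_i^*$, and hence at $p_i^*$.
\end{proof}

\begin{Remark}[Modified control laws]
The proofs use only \eqref{eq:diss} and the boundedness of $u$ and $f$ for
bounded relative positions. They apply unchanged to
\[
u=-k\sgn^\alpha(z)-k'\sgn^\beta(z)-g(t)\sgn(z),
\]
where $k'\ge0$, $\beta>0$, and $g$ is bounded and continuous with
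$g\ge\|f\|$. This covers the laws in \cite[Remarks~2 and~3]{vta}. In the
latter, $f=Gh(t)$ with $\|G\|_F\le\gamma$ and $h$ bounded and continuous,
and the gain is $g=\gamma\|h\|_1\ge\|f\|$.
\end{Remark}

\begin{Remark}[An explicit constant]
Let $P^*$ be the value of $P$ at a point of $\mc D$. In
Theorem~\ref{th:main} we have
\begin{equation}\label{eq:mu}
\mu^2\ge\bigl(1-\sqrt{V_0/\vartheta}\,\bigr)\,\sigma_{\min}^2(P^*).
\end{equation}
This follows from the classical correspondence between distances and Gram
matrices \cite{schoenberg}, also used for formations in
\cite[Lemma~1]{mou}. By the cosine law, $P^\top P=M(e)$, where
\[
M(w)=P^{*\top}P^*+\tfrac12\bigl(w\mathbf 1^\top+\mathbf 1w^\top\bigr).
\]
We claim that $M(w)\succ0$ for $\|w\|<2\sqrt\vartheta$. Otherwise, since
$M(0)\succ0$, the least eigenvalue of $M(w)$ vanishes for some such $w$, and
$M(w)=B^\top B$ with a singular square matrix $B$. The columns of $B$
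satisfy $\|b_j-b_l\|=\|a_j-a_l\|$ and $\|b_j\|^2=d_{ji}^{*2}+w_j$. An
isometry taking each $b_j$ to $a_j$ then takes the origin to a point of
$\mc H$ with $e=w$, contrary to Lemma~\ref{lem:plane}. This proves the
claim, and by continuity $M(w)\succeq0$ for $\|w\|=2\sqrt\vartheta$. For
$s=\sqrt{V/\vartheta}\in(0,1)$ we obtain
$M(e)=(1-s)M(0)+sM(e/s)\succeq(1-s)M(0)$. The case $s=0$ is trivial, and
\eqref{eq:mu} follows.
\end{Remark}

\section{Examples}
By Lemma~\ref{lem:plane}, computing $\vartheta$ is a minimization in $d-1$
variables. The first two examples do this for the first follower in the
formations simulated in \cite{vta}. The third concerns
Assumption~\ref{as:target}.

\subsection{Example 1}
Take leaders at $(\pm1,0)$ and both desired distances equal to $2$. Then
$V(s,0)=\frac12(s^2-1)^2+4$, so $\vartheta=4$. The eigenvalues of
$P^{*\top}P^*$ are $2$ and $6$. If $V_0\le1$, then \eqref{eq:mu} gives
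$\mu\ge1$. For $k=1$ and $\alpha=\frac12$, the follower settles by time
$\sqrt2$ for every admissible $f$.

\subsection{Example 2}
In $\R^3$, let the leaders form an equilateral triangle of side $2$ centered
at the origin, and let the desired distances be $2$, $2\sqrt2$, $2\sqrt2$.
For $y\in\mc H$,
\[
V(y)=\tfrac34\bigl(\|y\|^2-\tfrac{16}3\bigr)^2+2\|y-a_1\|^2 .
\]
The minimum lies on the ray $y=sa_1$, $s\ge0$, where
$V=\frac43(s^2-4)^2+\frac83(s-1)^2$. The derivative
$\frac{16}3(s^3-3s-1)$ has the single positive zero $s=2\cos(\pi/9)$, which
gives $\vartheta\approx2.35$.

\subsection{Example 3}
Take leaders at $(\pm1,0)$ and both desired distances equal to $1$, so that
the desired triangle is degenerate. Let $f=(0,-\gamma)$ and
$\alpha=\frac13$. At $x=(0,s)$ with $s>0$ we have $z=(0,2s^3)$, and
\eqref{eq:law} is satisfied when $\dot s=-2^{1/3}ks$. These solutions start
arbitrarily close to the target and never reach it.

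\section{Conclusions}
For a follower with $d$ leaders and a nondegenerate desired simplex, the
smallest undesired critical value of the potential is its minimum on the
hyperplane through the leaders. Below this value the matrix of relative
positions is invertible, and the finite-time tracking theorem of \cite{vta}
reduces to one differential inequality. The argument also covers the
modified control laws of \cite{vta}, and its settling-time bound yields
local finite-time convergence of the whole formation.

\end{document}
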